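# The Minimax Price of β-Mixing in Semi-Functional Partial Linear Regression: Exact Rates at Every Mixing Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the mixing time $\tau$ of a stationary β-mixing series limits estimation of the linear coefficient and the error variance in the semi-functional partial linear model with martingale-difference errors. These are the finite-dimensional inputs of the studentized conformal score. Suppose that $\tau=n^\gamma$ and that both nuisance regressions are $s$-Hölder functions of $q$ projection scores, with $s\le1$ and $q>2s$. We prove that the minimax rate is, up to constants, $n^{-1/2}+n^{-\kappa(\gamma)}$, where $\kappa$ has three explicit linear pieces. The middle piece is flat: over a polynomial range of mixing times the rate stays at $n^{-4s/(q+6s)}$. The rate is the same for geometric, polynomial or slower decay of the mixing coefficients, and one estimator attains it without knowing $\tau$. For arbitrary Hölder indices $s,t$ with $\max(s,t)\ne q/2$, root-$n$ estimation of the coefficient is possible if and only if $\max(s,t)>q/2$ or $(1-\gamma)(s+t)\ge q/2$.

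**Keywords:** semi-functional partial linear regression; β-mixing dependence; mixing time; minimax rate; buffer gap; studentization

**MSC:** 62G08; 62G20; 62M10; 62R10; 62C20

## 1. Introduction

The semi-functional partial linear model (SFPLM) of [1] relates a scalar response to a vector $X_i\in\mathbb R^p$ and a curve $W_i$ through

$$Y_i=X_i^\top\beta_0+m(W_i)+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$

In time series prediction [2] the curve is built from the recent past, so present errors affect future covariates.

Allohibi [3] studies conformal prediction intervals for (1) under geometric β-mixing and martingale-difference errors. The coverage bound obtained there has a dependence layer and an estimation layer. The first is well understood through [4] and the sharp bounds of [5]. The second is not. A near root-$n$ bound for $\widehat\beta$ is assumed, as condition (A10) of [3], and the mixing rate is held fixed. This leaves open what dependence really costs when the model is fitted.

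Two answers suggest themselves. Blocking arguments replace $n$ by $n/\tau$, where $\tau$ is the mixing time, and this loss is real for misspecified least squares [6]. With martingale errors, on the other hand, regression can often be carried out at a rate free of $\tau$ [7,8]. We show that neither answer is right for the SFPLM.

For independent data with $s$-Hölder nuisances in dimension $q$ and $s\le1$, close pairs of observations give the rate $n^{-1/2}+n^{-4s/(q+4s)}$ [9]. Related lower bounds appear in [10,11]. Recent work treats $s>1$ [12,13] and black-box nuisance classes [14], again under independence. Under feedback, ref. [15] corrects the bias of least squares with many regressors when the feedback is linear and of finite duration. Ref. [16] measures the cost of adaptivity in linear models by the number of adaptive coordinates, and ref. [17] treats partial linear models with a known or estimable assignment rule. These works do not give a minimax rate for $\beta_0$ as a function of the mixing time.

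Our principal result gives that rate. For $s\le1$, $q>2s$ and $\tau=n^\gamma$, it is $n^{-1/2}+n^{-\kappa(\gamma)}$, where

$$
\kappa(\gamma)=
\begin{cases}
\dfrac{2s(2-\gamma)}{q+4s}, & 0\le\gamma\le \dfrac{4s}{q+6s},\\[2ex]
\dfrac{4s}{q+6s}, & \dfrac{4s}{q+6s}\le\gamma\le\dfrac{8s}{q+6s},\\[2ex]
\dfrac{2s(2-\gamma)}{q+2s}, & \dfrac{8s}{q+6s}\le\gamma\le1.
\end{cases}\tag{2}
$$

The exponents at $\gamma=0$ and $\gamma=1$ are the familiar close-pair and plug-in exponents. The substance of the result is the curve between them. The contributions are as follows.

(i) Upper and lower bounds that match up to constants, for $\beta_0$ and for a constant error variance, at every $\gamma\in[0,1]$.

(ii) An estimator that attains all of these rates with no knowledge of the mixing coefficients.

(iii) The exact root-$n$ region for arbitrary and unequal smoothness indices, apart from one boundary line.

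The results concern estimation and make no new claim about marginal coverage. The projection is taken as known, and the law of the projected covariate is unrestricted.

Section 2 fixes the setting, Section 3 defines the estimator, and Section 4 states the results. Section 5 contains the proofs, and Sections 6 and 7 discuss and conclude.

## 2. Model, Notation and Assumptions

### 2.1. Model and Data Structure

As in [3], the regression functions depend on a curve only through $q$ fixed projection scores with bounded range. We identify $W_i$ with its score vector, rescaled to lie in $[0,1]^q$. Put

$$Z_i=(X_i,W_i,Y_i),\qquad \mathcal F_i=\sigma(Z_1,\dots,Z_{i-1},W_i),\qquad \mathcal G_i=\mathcal F_i\vee\sigma(X_i).$$

### 2.2. β-Mixing Dependence

Let $\beta(k)$ be the β-mixing coefficient of $(Z_i)$ at lag $k$. Fix a nonincreasing envelope $B$ with $B(u)\ge e^{-u}$ and $B(u)\to0$ as $u\to\infty$. A process has *mixing time at most $\tau$* if $\beta(k)\le B(k/\tau)$ for all $k\ge1$.

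The geometric condition $\beta(k)\le B_0\rho^k$ of [3] corresponds to $B(u)=B_0e^{-u}$ and $\tau=1/\log(1/\rho)$. Polynomial and slower envelopes are also allowed.

### 2.3. Assumptions

Fix $s,t>0$ and $M\ge16p^2$. A function is *$r$-Hölder* if its derivatives up to order $\lceil r\rceil-1$ are bounded by $M$, and those of top order are Hölder with exponent $r-\lceil r\rceil+1$ and constant $M$.

**(B1)** *Martingale-difference errors.* Model (1) holds with $\mathbb E[\varepsilon_i\mid\mathcal G_i]=0$ and $\mathbb E[\varepsilon_i^4\mid\mathcal G_i]\le M$.

**(B2)** *Covariate innovations.* $X_i=g(W_i)+V_i$, where $\mathbb E[V_i\mid\mathcal F_i]=0$, $\mathbb E[|V_i|^4\mid\mathcal F_i]\le M$ and $\mathbb E[V_iV_i^\top\mid\mathcal F_i]\succeq I/M$.

**(B3)** *Smoothness.* The function $m$ is $s$-Hölder, each component of $g$ is $t$-Hölder, and $|\beta_0|\le M$.

**(B4)** *Dependence.* The process $(Z_i)$ is strictly stationary with mixing time at most $\tau$.

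Let $\mathcal P(\tau)$ be the class of laws satisfying (B1)–(B4). Let $\mathcal P_0(\tau)$ be the subclass in which $\mathbb E[\varepsilon_i^2\mid\mathcal G_i]$ equals an unknown constant $\sigma^2$. Every statement about $\sigma^2$ refers to this subclass and to the case $s=t\le1$.

### 2.4. Rate Notation

Fix $\alpha\in(0,1/2)$ and define the minimax error

$$R_n(\tau)=\inf\Big\{r:\ \text{some estimator satisfies }\sup_{\mathbb P\in\mathcal P(\tau)}\mathbb P\big(|\widehat\beta-\beta_0|>r\big)\le\alpha\Big\}.$$

Define $R_n^\sigma(\tau)$ in the same way for $\sigma^2$ over $\mathcal P_0(\tau)$. Constants may depend on $(p,q,s,t,M,B,\alpha,\gamma)$ but not on $n$. The upper and lower bounds are both governed by

$$\Lambda(h)=h^{-q}\,\min\{\tau,\,h^{-2\min(s,t)}\}\,\max\{\tau,\,h^{-2(s+t)}\}. \tag{3}$$

## 3. Dependence Aware Estimation Procedure

### 3.1. Contrasts

For $1/h\in\mathbb N$, partition $[0,1]^q$ into cubes of side $h$. We use linear combinations $(\widetilde X,\widetilde Y)$ of observations from a single cube, called *contrasts*. Given a family of contrasts, $\widehat\beta$ is the least squares coefficient of $\widetilde Y$ on $\widetilde X$, set to zero if the Gram matrix is singular. The estimator $\widehat\sigma^2$ is the mean squared residual.

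### 3.2. Matched Contrasts Across Buffer Gaps

Let $d$ be the dimension of the space of polynomials on $\mathbb R^q$ of degree less than $\max(s,t)$. Take time blocks $\mathcal I_0,\dots,\mathcal I_d$ of length $n_1=\lfloor n/(2d+1)\rfloor$, separated by gaps of length $n_1$.

If every block visits a cube at least $r$ times, the $r$-th visits $i_0,\dots,i_d$ form a *match*. Choose a unit vector $(a_0,\dots,a_d)$, as a Borel function of $W_{i_0},\dots,W_{i_d}$, such that $\sum_l a_lP(W_{i_l})=0$ for all those polynomials $P$. The contrast is $\sum_l a_l(X_{i_l},Y_{i_l})$. Let $N_h$ be the number of matches.

When $s,t\le1$ we have $d=1$, and a contrast is a difference divided by $\sqrt2$. This adapts the close-pair method of [9].

### 3.3. Sequential Contrasts

Let $s=t\le1$ and $L=\lceil h^{-2s}\rceil$. Using the whole sample, divide the successive visits to each cube into batches of size $L$. Each observation outside a first batch gives a contrast, namely $(X_i,Y_i)$ minus the average over the preceding batch of its cube.

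### 3.4. Algorithm

Let $s=t\le1$ and $n\ge4$, and let $\mathcal H$ be the set of $h=2^{-j}\le1$ with $h^{4s}\ge1/n$. The matched family at $h$ is *admissible* if $N_h\ge h^{-4s}$. The sequential family is *admissible* if it has at least $n/2$ members.

Let $h_0$ be the smallest $h\in\mathcal H$ with $h^{q+2s}\ge4/n$. The sequential family at $h_0$ is always admissible, because first batches contain at most $2h_0^{-q-2s}\le n/2$ observations.

**Algorithm 1.** *Estimation with unknown mixing time.*

1. Form both families for every $h\in\mathcal H$.
2. Find the smallest $h$ with an admissible family, preferring the sequential family in a tie. Compute $\widehat\beta$ and $\widehat\sigma^2$ from it.
3. Compute pilot estimates from the sequential family at $h_0$.
4. Project each estimate of Step 2 onto the ball of radius $C_0h_0^{2s}$ around its pilot.

The constant $C_0$ depends only on $(p,q,s,M,\alpha)$ and is fixed in Section 5.7.

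## 4. Main Theoretical Results

### 4.1. The Minimax Rate at Every Mixing Time

**Theorem 1** (Exact rate). *Let $s=t\le1$ and $\gamma\in[0,1]$. If $q>2s$, then with $\kappa$ as in (2),*

$$R_n(n^\gamma)\asymp R_n^\sigma(n^\gamma)\asymp n^{-1/2}+n^{-\kappa(\gamma)}.$$

*If $q\le2s$, both errors are of order $n^{-1/2}$. Algorithm 1 attains these rates for every $\gamma$ and every envelope $B$.*

The exponent comes from the equation $\Lambda(h)=n^2$, which can be read as follows. A cube can absorb about $\min\{\tau,h^{-2s}\}$ consecutive visits before the process forgets its state or the local means are learned. Two independent blocks then share about $n^2h^q/\min\{\tau,h^{-2s}\}$ matches. This number must exceed $h^{-4s}$ to average the noise down to the bias $h^{2s}$. It must also exceed $\tau$, since matches may arrive in clumps of that size.

**Corollary 1.** *For $q=3$ and $s=t=1$, the dimension and working smoothness used in [3], the minimax rates are as follows.*

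| Mixing time | Minimax rate |
|---|---|
| $1\le\tau\le n^{1/4}$ | $n^{-1/2}$ |
| $n^{1/4}\le\tau\le n^{4/9}$ | $(\tau/n^2)^{2/7}$ |
| $n^{4/9}\le\tau\le n^{8/9}$ | $n^{-4/9}$ |
| $n^{8/9}\le\tau\le n$ | $(\tau/n^2)^{2/5}$ |

### 4.2. The Root-n Region for Arbitrary Smoothness

**Theorem 2** (Root-$n$ region). *Let $s,t>0$ and $\gamma\in[0,1]$.*

*(a) If $\max(s,t)>q/2$ or $(1-\gamma)(s+t)\ge q/2$, then $R_n(n^\gamma)\asymp n^{-1/2}$.*

*(b) If $\max(s,t)<q/2$ and $(1-\gamma)(s+t)<q/2$, then $R_n(n^\gamma)\ge cn^{-1/2+\epsilon}$ for some $c,\epsilon>0$ and all large $n$.*

### 4.3. Auxiliary Lemmas

Let $\mathbb P^\otimes$ be the product of the laws of the blocks $\mathcal I_0,\dots,\mathcal I_d$. In Lemmas 1 and 2, "error" means either $|\widehat\beta-\beta_0|$ or $|\widehat\sigma^2-\sigma^2|$. Lemmas 1–4 hold uniformly over the class.

**Lemma 1** (Matched contrasts). *For $v\ge1$ and $h^{s+t}\le x\le c$, the matched family satisfies*
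$$\mathbb P^\otimes(N_h\ge v,\ \text{error}>Cx)\le C/(vx^2).$$

**Lemma 2** (Sequential contrasts). *Let $s=t\le1$, $h\in\mathcal H$ and $0<x\le c$. Under (B1)–(B3) alone, the sequential family satisfies*
$$\mathbb P(\text{admissible},\ \text{error}>Cx)\le Ch^{2s}/x.$$

**Lemma 3** (Revisits or matches). *Let $s=t\le1$. There is $C_1$ such that, if $n\ge C_1\tau$, $nh^{4s}\ge C_1$ and $\Lambda(h)\le n^2/C_1$, then with probability at least $1-\alpha/2$ one of the two families at $h$ is admissible.*

**Lemma 4** (One smooth nuisance). *If $\max(s,t)>q/2$, some estimator of $\beta_0$ has error $O_P(n^{-1/2})$ under (B1)–(B3) alone.*

**Lemma 5** (Lower bound). *Let $s,t,\epsilon>0$. There are $C_2,c_2>0$ such that the following holds for large $n$. If $1\le\tau\le n$, $1/h\in\mathbb N$, $h^{s+t}\ge n^{-1/2+\epsilon}$ and $\Lambda(h)\ge C_2n^2$, then $R_n(\tau)\ge c_2h^{s+t}$. The same bound holds for $R_n^\sigma(\tau)$.*

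## 5. Proofs

The upper bounds combine martingale estimates for a given family with a count showing that some family is large enough. The lower bound constructs two priors on Markov chains that are nearly indistinguishable.

### 5.1. Preliminaries

*Coupling.* Suppose that $\xi_1,\dots,\xi_J$ are functions of successive time stretches separated by lags of at least $T$. Their joint law is within $(J-1)\beta(T)$ of the product law in total variation [18]. By repeated use of Berbee's lemma ([19], Chapter 5), an extended probability space also carries independent $\xi_j^*$, distributed as $\xi_j$, with $\mathbb P(\xi_j\ne\xi_j^*)\le\beta(T)$ for each $j$.

*Martingales.* A square integrable martingale $S$ starting at zero, with predictable variation $\langle S\rangle$, satisfies

$$\mathbb P\big(|S_n|>x\max\{\langle S\rangle_n,v\}\big)\le 4/(vx^2). \tag{4}$$

Indeed, stopping and Chebyshev's inequality give $\mathbb P(|S_n|>x2^{j-1}v,\ \langle S\rangle_n\le2^jv)\le 4\cdot2^{-j}/(vx^2)$. Now sum over $j\ge1$.

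*Least squares.* Put $\widetilde e=\widetilde Y-\widetilde X^\top\beta_0$. Suppose that a family of $N$ contrasts satisfies

$$\sum\widetilde X\widetilde X^\top\succeq N(1/M-Cx)I,\qquad \Big|\sum\widetilde X\widetilde e\Big|\le CxN,\qquad \Big|\sum\widetilde e^{\,2}-N\sigma^2\Big|\le CxN. \tag{5}$$

For small $x$, the first two bounds give $|\widehat\beta-\beta_0|\le C'x$. The third is needed only for the variance. It gives $|\widehat\sigma^2-\sigma^2|\le C'x$, since $N\widehat\sigma^2=\sum\widetilde e^{\,2}-(\widehat\beta-\beta_0)^\top\sum\widetilde X\widetilde e$.

### 5.2. Proof of Lemma 1

Write $\widetilde X=\widetilde V+\widetilde g$ and $\widetilde e=\widetilde\varepsilon+\widetilde m$. Taylor's theorem gives $|\widetilde g|\le Ch^t$ and $|\widetilde m|\le Ch^s$.

For $i\in\mathcal I_l$, condition on all other blocks, on the past within block $l$, and on $W_i$. This information determines whether $i$ is matched. It also determines the partners of $i$, the vector $a$, and the values $\widetilde g$ and $\widetilde m$. By stationarity and independence, the moment conditions (B1) and (B2) hold under this conditioning.

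Consider the sums over matched $i\in\mathcal I_l$ of $V_i\varepsilon_i$ and of the conditionally centered $V_iV_i^\top$ and $\varepsilon_i^2$, with weights $1$ or $a_l^2$. Their entries are martingales with predictable variation at most $CN_h$. By (4), outside an event of probability $C/(vx^2)$, they are all at most $CxN_h$ in absolute value whenever $N_h\ge v$. In particular,

$$\sum_{i\text{ matched}}\big(|V_i|^2+\varepsilon_i^2\big)\le CN_h. \tag{6}$$

Now expand the three sums in (5). Each remaining term that involves noise is $V_i$ or $\varepsilon_i$ times a factor known under the conditioning for $i$. Up to bounded coefficients, that factor is $\widetilde g$, $\widetilde m$ or the noise of a partner. These terms therefore form finitely many martingales. Each observation lies in at most one match, so their variations are at most $CN_h$ when (6) holds. A second application of (4) bounds them by $CxN_h$.

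Finally, $\sum_la_l^2=1$, $\widetilde g\widetilde g^\top\succeq0$ and $|\widetilde g\widetilde m|\le Cx$. When $s=t$ we also have $\widetilde m^2\le Cx$. This proves (5). ∎

### 5.3. Proof of Lemma 2

The batch containing $i$ is $\mathcal F_i$-measurable. Orthogonality of martingale differences therefore gives

$$\mathbb E\sum_{b}\Big|\sum_{i\in b}V_i\Big|^2=\mathbb E\sum_{i\le n}|V_i|^2\le Cn,$$

where $b$ runs over all batches, complete or not. The same holds for $\varepsilon_i$.

Write the contrast at $i$ as $\widetilde X_i=V_i+D_i$ and $\widetilde e_i=\varepsilon_i+D_i'$. The variables $D_i$ and $D_i'$, and the event that $i$ gives a contrast, are $\mathcal F_i$-measurable. Each batch average is used at most $L$ times, and $m$ and $g$ vary by at most $Ch^s$ on a cube. Hence

$$\mathbb E\sum_i\big(|D_i|^2+D_i'^2\big)\le C(n/L+nh^{2s})\le Cnh^{2s}.$$

Expand the sums in (5) and center $V_iV_i^\top$ and $\varepsilon_i^2$ conditionally. The terms containing $V_i$ or $\varepsilon_i$ are martingales with $L^1$ norm at most $C\sqrt n\le Cnh^{2s}$. The terms quadratic in $(D_i,D_i')$ have $L^1$ norm at most $Cnh^{2s}$. By Markov's inequality, all are at most $xn$ outside an event of probability $Ch^{2s}/x$. This gives (5) when the family has at least $n/2$ members. ∎

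### 5.4. Proof of Lemma 3

Let $\eta>0$ be a small constant depending on $\alpha$. Choose $T=\lceil C\tau\rceil$ with $\beta(T)\le\eta$, and put $L'=\min(L,T)$.

A *slot* is a pair $y=(Q,r)$, where $Q$ is a cube and $1\le r\le L'$. A stretch of length $T$ *occupies* $(Q,r)$ if it visits $Q$ at least $r$ times, so it occupies at most $T$ slots. Let $\pi_y$ be the probability that it occupies $y$, and let $\Pi=\sum_y\pi_y$.

*Case 1: $\Pi\le\alpha T/16$.* Cover the sample by $\lceil n/T\rceil$ consecutive stretches. An observation in a first batch is also among the first $L'$ visits to its cube within its own stretch. The expected number of such observations is thus at most $\lceil n/T\rceil\Pi\le\alpha n/8$. By Markov's inequality, the sequential family is admissible with probability at least $1-\alpha/4$.

*Case 2: $\Pi>\alpha T/16$.* We work under $\mathbb P^\otimes$, at a cost $\beta(n_1)\le\alpha/8$ for large $C_1$. In each of the two blocks take $J=\lfloor n_1/(2T)\rfloor$ stretches of length $T$, separated by gaps of length $T$. Then $n/8\le JT\le n/6$. Couple these stretches to independent copies, separately in each block.

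Retain only the slots with $\pi_y\ge\Pi h^q/(2L')$. Their total mass is at least $\Pi/2$. For these slots put

$$u_y=\frac1{\min(1,J\pi_y)}\le\bar u:=C\max\{1,\ h^{-q}L'/n\},\qquad F=\sum_yu_y\min(K_y,K_y'),$$

where $K_y$ and $K'_y$ count the copies occupying $y$ in the two blocks. These counts are independent binomials with mean $\mu=J\pi_y$. The Paley–Zygmund inequality gives $\mathbb P(K_y\ge\max\{1,\mu/2\})\ge\min(1,\mu)/8$. Hence $u_y\mathbb E\min(K_y,K_y')\ge\mu/128$, and $\mathbb EF\ge c_\alpha n$ with $c_\alpha$ depending only on $\alpha$.

For a copy $j$, let $\Delta_j$ be the sum of $u_y$ over the retained slots occupied both by $j$ and by some copy in the other block. Deleting any set of copies lowers $F$ by at most the sum of their $\Delta_j$. We have $\Delta_j\le T\bar u$. Since $u_y\mathbb P(K_y\ge1)\le1$, the conditional mean of $\Delta_j$ is at most $T$, given everything in its own block, including the coupling. The Efron–Stein inequality now gives $\operatorname{Var}F\le2JT^2\bar u$, so

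$$\frac{\operatorname{Var}F}{(\mathbb EF)^2}\le C\Big(\frac\tau n+\frac{\Lambda(h)}{n^2}\Big)\le\frac C{C_1}.$$

Delete every copy that differs from its original stretch. The expected loss in $F$ is at most $2J\eta T\le\eta n$. Choose $\eta$ small and then $C_1$ large. With probability at least $1-\alpha/4$, the value of $F$ after deletion is at least $c_\alpha n/4$.

The remaining copies are actual stretches of the sample. For each cube $Q$, the sum over $r$ of their counts at $(Q,r)$ is at most the number of visits to $Q$ in that block. Therefore

$$N_h\ge\frac{c_\alpha n}{4\bar u}\ge c\,h^{-4s}\min\Big\{nh^{4s},\frac{n^2}{\Lambda(h)}\Big\}\ge h^{-4s}$$

for large $C_1$. ∎

### 5.5. Proof of Lemma 4

Choose $q/2<r<\max(s,t)$. By the Sobolev embedding theorems, $H^r([0,1]^q)$ is a reproducing kernel Hilbert space with bounded kernel, and the smoother Hölder ball is bounded in it. Rescale the norm so that the representers $\psi_i$ of evaluation at $W_i$ have norm at most one.

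For a scalar sequence $U$, define a linear filter by

$$S_0=0,\qquad E_i(U)=U_i-\langle S_{i-1},\psi_i\rangle,\qquad S_i=S_{i-1}+E_i(U)\psi_i.$$

Since $\|S_i\|^2-\|S_{i-1}\|^2\le2E_iU_i-E_i^2$, we obtain

$$\|S_n\|^2+\sum E_i^2\le2\sum E_iU_i. \tag{7}$$

Consequently $\sum E_i^2\le4\sum U_i^2$ and $\|S_n\|^2\le\sum U_i^2$.

Apply the filter componentwise and put $G=\sum E_i(X)X_i^\top$. The vector $E_i(X)-V_i$ is $\mathcal F_i$-measurable, and its squared norms have expected sum $O(n)$. Thus $\sum E_i(X)E_i(X)^\top\succeq(n/M-O_P(\sqrt n))I$. By (7) with $U=v^\top X$, the least singular value of $G$ is at least $n/(2M)-O_P(\sqrt n)$.

If $s\ge t$, take $\widehat\beta=G^{-1}\sum E_i(X)Y_i$. Then

$$G(\widehat\beta-\beta_0)=\sum E_i(X)\varepsilon_i+\langle S_n(X),m\rangle.$$

If $s<t$, take $\widehat\beta=G^{-\top}\sum X_iE_i(Y)$. With $e_i=m(W_i)+\varepsilon_i$,

$$G^\top(\widehat\beta-\beta_0)=\sum V_iE_i(e)+\langle S_n(e),g\rangle.$$

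In each case the sum is a martingale with second moment $O(n)$. In the second case this uses that $E_i(e)-\varepsilon_i$ is $\mathcal F_i$-measurable. The inner products are $O_P(\sqrt n)$ by (7). ∎

### 5.6. Proof of Lemma 5

Put $a=\min(s,t)$ and $\delta=c^2h^{s+t}$. The small constant $c$ is chosen last, and the constants $C$ below do not depend on it. We take $p=1$, since further coordinates can be independent signs with coefficient zero.

We construct priors on $\mathcal P(\tau)$ for two hypotheses $u\in\{0,1\}$ whose targets differ by $\delta$. If the two mixture laws of the sample are at total variation distance less than $1-2\alpha$, the usual testing argument shows that the minimax error is at least $\delta/2$.

**Step 1: the regression functions.** Let $\chi$ be smooth, supported in $(-1/2,1/2)^q$, and equal to one on $[-1/8,1/8]^q$. Give each cube a label $\theta\in\{-1,0,1\}$. On a cube with center $z$, set

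$$f(w)=\theta\,\chi\big((w-z)/h\big)\exp\{-8\theta(w_1-z_1)/h\},\qquad m=ch^sf,\qquad g=ch^tf.$$

These are disjointly supported rescalings of two fixed smooth functions. For small $c$, (B3) holds and $|m|,|g|,\delta\le1/8$. At *position* $x\in[-1,1]$ of the cube, meaning the point $z+(hx/8,0,\dots,0)$, we have $f=\theta e^{-\theta x}$.

Under hypothesis $u$, let $\beta_0=u\delta$. Given the past and $W_i$, draw $X_i\in\{-1,1\}$ with mean $g(W_i)$. Then draw $Y_i\in\{-1,0,1\}$ with

$$\mathbb P(Y_i=y\mid\mathcal G_i)=\tfrac14+\beta_0X_im(W_i)+\tfrac y2\{\beta_0X_i+m(W_i)\},\qquad y=\pm1.$$

The conditional mean of $Y_i$ is $\beta_0X_i+m(W_i)$, and its conditional variance is $\frac12-\beta_0^2-m(W_i)^2$. Conditions (B1) and (B2) hold.

Write $p^u_\theta(\cdot\mid x)$ for the law of $(X_i,Y_i)$ at position $x$. Its six probabilities are bounded away from zero, and

$$|p^1_\theta-p^0_\theta|\le C\delta,\qquad |\log(p^0_1/p^0_{-1})|\le Cch^a. \tag{8}$$

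Let $\varpi_x(\theta)=e^{\theta x}/(2\cosh x)$ for $\theta=\pm1$. Under $\varpi_x$, the value $f=\theta e^{-\theta x}$ has mean zero and second moment one, for every $x$. Moreover,

$$p^0_\theta(\xi,y\mid x)=\tfrac12\omega(y)(1+\xi ch^tf)(1+2ych^sf),$$

where $\omega(\pm1)=\frac14$ and $\omega(0)=\frac12$. Averaging gives the key identity

$$\sum_{\theta=\pm1}\varpi_x(\theta)\,p^0_\theta(\xi,y\mid x)=\tfrac12\omega(y)(1+2\delta\xi y)=p^1_0(\xi,y\mid x). \tag{9}$$

For the variance problem, take instead $\beta_0=0$, $g=0$, $\sigma^2=\frac12+u\delta$, and $\mathbb P(Y_i=y\mid\mathcal G_i)=(\sigma^2+m^2+ym)/2$ for $y=\pm1$. The conditional variance is then $\sigma^2$. The bounds (8) still hold, and so does the equality of the two outer terms of (9). The rest of the proof uses only these facts.

**Step 2: the chain.** For a large constant $C_3$, put

$$\ell=\lceil\tau h^{2a}\rceil,\qquad N=\Big\lceil\frac{C_3n^2}{\tau\max\{\tau,h^{-2(s+t)}\}}\Big\rceil.$$

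If $C_2\ge4C_3$, then $N\ell\le4C_3n^2h^{-q}/\Lambda(h)\le h^{-q}$. We can therefore form $N$ disjoint *regions*, each an ordered list of $\ell$ cubes. Give the regions weights $\lambda_1,\dots,\lambda_N\ge0$.

An *episode* selects a region with probability proportional to its weight, or uniformly if all weights vanish. It starts at position $0$ of the first cube of that region. After each observation the position is updated by

$$x\leftarrow x+\tfrac12\log\frac{p^0_1(X_i,Y_i\mid x)}{p^0_{-1}(X_i,Y_i\mid x)}. \tag{10}$$

If now $|x|>1$, the episode moves to position $0$ of the next cube. It ends when no cube remains, or when an independent clock rings, which happens with probability $1/\tau$ after each step. A new episode then begins. Rule (10) is the same for all labels and both hypotheses.

The process $(Z_i)$ is a Markov chain that regenerates with probability at least $1/\tau$ at each step. Its stationary version has $\beta(k)\le(1-1/\tau)^k\le B(k/\tau)$, so it belongs to $\mathcal P(\tau)$.

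Fix a small $\eta>0$. Start the chain with a fresh episode and discard $\lceil n\log(1/\eta)\rceil$ steps. Since $\tau\le n$, the next $n$ steps are within $\eta$ of the stationary law. It thus suffices to compare the first $n'=n+\lceil n\log(1/\eta)\rceil$ steps of freshly started chains.

**Step 3: a single episode.** Call a region *active* if its labels are independent uniform signs, and *null* if they are all zero. Let $A^u_j$ and $O^u_j$ be the joint laws of $j$ episodes in an active and a null region under hypothesis $u$, averaged over the labels.

Under $A^0_1$, rule (10) makes $2x$ the accumulated log-likelihood ratio for the current label. The positions are functions of earlier observations and carry no further information. The posterior of the current label is therefore $\varpi_x$. By (9) and induction on time,

$$A^0_1=O^1_1=:P. \tag{11}$$

Under $A_1^0$, the posterior means of the labels are martingales. At each step only one of them moves, by at most $Cch^a$. After $k$ steps, their squares thus have expected sum at most $Cc^2h^{2a}k$. Each cube that has been left contributes at least $\tanh^2(1)>1/2$ to this sum.

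It follows that the cubes run out within $\tau/4$ steps with probability at most $Cc^2\le1/4$. The clock rings within $\tau/4$ steps with probability at most $1/4$. Hence

$$P(\text{length}\ge\tau/4)\ge1/2. \tag{12}$$

**Step 4: the case $\tau\ge h^{-2(s+t)}$.** Use equal weights. Make all regions active under $u=0$ and null under $u=1$.

Choose $J=\lceil Cn/\tau\rceil$ so that, by (12) and Chebyshev's inequality, $J$ independent episodes with law $P$ cover $n'$ steps with probability at least $1-\eta$. Since $N\ge C_3(n/\tau)^2$, the first $J$ episodes use distinct regions with probability at least $1-J^2/N\ge1-\eta$ for large $C_3$.

Given distinct regions, (11) shows that these episodes have the same joint law under both hypotheses. The stationary sample laws are therefore within $O(\eta)$ in total variation. Taking $\eta$ small settles this case.

**Step 5: the case $\tau<h^{-2(s+t)}$.** Repeated episodes in one region can no longer be avoided, and they may reveal that the region is active. We hide this information by randomizing the weights.

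Put $\nu=(nh^{2(s+t)})^{-1/2}\le n^{-\epsilon}$, so that $N=\lceil C_3n/(\tau\nu^2)\rceil$. Fix an integer $j_0>2+1/\epsilon$ and solve

$$\sum_{l=1}^{j_0-1}b_l\,(l\nu)^je^{-l\nu}=\tfrac12\nu^{2j}e^{-\nu^2},\qquad j=2,\dots,j_0.$$

After division by $\nu^j$, this is a system for $b_le^{-l\nu}$ with the fixed invertible matrix $(l^j)$ and right side $O(\nu^2)$. Hence $|b_l|\le C\nu^2$.

Let $\mu_0$ put mass $b_l^+$ at each $l\nu$. Let $\mu_1$ put mass $b_l^-$ at each $l\nu$ and mass $1/2$ at $\nu^2$. For large $n$, complete both to probability measures by an atom at zero. The numbers $w_{v,j}=\frac12\int e^{-\lambda}\lambda^j/j!\,d\mu_v(\lambda)$ satisfy

$$w_{1,1}\ge\nu^2/8,\qquad w_{0,1}\le C\nu^3,\qquad w_{0,j}=w_{1,j}\le C\nu^4\quad(2\le j\le j_0). \tag{13}$$

Draw the regions independently, choosing each of the two options below with probability $1/2$.

- Under $u=0$, a region is active with weight drawn from $\mu_1$, or null with weight drawn from $\mu_0$.
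- Under $u=1$, a region is null with weight drawn from $\mu_1$, or active with weight drawn from $\mu_0$.

Consider an auxiliary experiment in which a region of weight $\lambda$ produces a Poisson$(\lambda)$ number of conditionally independent episodes. Put all episodes in uniformly random order and concatenate them. Given the labels and weights, the result is the freshly started chain, stopped after an independent Poisson number of episodes.

By (11)–(13), under either hypothesis each region independently produces an episode of length at least $\tau/4$ with probability at least $\nu^2/16$. For large $C_3$, Chebyshev's inequality shows that the total length is at least $n'$ with probability at least $1-\eta$. Up to $O(\eta)$, it thus suffices to compare the two auxiliary experiments.

Fix the labels. By (8), the χ² divergence between the hypotheses for one step is at most $C\delta^2$ in either direction. If $T_0$ is the geometric clock time, the divergence for one episode is at most

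$$\mathbb E(1+C\delta^2)^{T_0}-1=\frac{1+C\delta^2}{1-(\tau-1)C\delta^2}-1\le C'\tau\delta^2,$$

because $\tau\delta^2\le c^4$ is small. Tensorization and joint convexity then give, for $j\le j_0$ and in either direction,

$$\chi^2(A_j^0,A_j^1)+\chi^2(O_j^0,O_j^1)\le C\tau\delta^2. \tag{14}$$

The output of one region has the following laws under $u=0$ and $u=1$, respectively:

$$\sum_j\big(w_{1,j}A^0_j+w_{0,j}O^0_j\big),\qquad \sum_j\big(w_{1,j}O^1_j+w_{0,j}A^1_j\big).$$

We bound their squared Hellinger distance separately for each $j$.

- For $j=0$, the two parts coincide.
- For $j=1$, both parts contain $w_{1,1}P$ by (11). By (13) and (14), the contribution is at most
$$\frac{w_{0,1}^2}{w_{1,1}}\int\frac{(dO^0_1-dA^1_1)^2}{dP}\le C\nu^4\tau\delta^2.$$
- For $2\le j\le j_0$, the weights agree. Pair $A^0_j$ with $A^1_j$ and $O^0_j$ with $O^1_j$. Convexity and (14) bound the contribution by $C\nu^4\tau\delta^2$.
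- For $j>j_0$, the total mass is at most $C\nu^{j_0+1}$, since $\lambda\le j_0\nu$.

Summing over the $N$ independent regions, the squared Hellinger distance between the experiments is at most

$$CC_3\big(n\nu^2\delta^2+n\nu^{j_0-1}\big)=CC_3\big(c^4+o(1)\big).$$

Choose $\eta$ small, then $C_3$ large, then $c$ small. For large $n$, the sample laws are at total variation distance less than $1-2\alpha$. ∎

### 5.7. Proof of Theorem 1

*Parametric lower bound.* Take independent observations from the laws in Step 1 of Section 5.6, with all labels zero and with $\delta$ replaced by a small multiple of $n^{-1/2}$. The χ² divergence per observation is $O(\delta^2)$. This gives a lower bound of order $n^{-1/2}$ for both targets and every $\tau$.

*The critical resolution.* Let $q>2s$ and put $r=h^{2s}$. In the three ranges $\tau\le r^{-1}$, $r^{-1}\le\tau\le r^{-2}$ and $\tau\ge r^{-2}$, the equation $\Lambda(h)=n^2$ reads, respectively,

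$$r^{q/(2s)+2}=\tau/n^2,\qquad r^{q/(2s)+3}=1/n^2,\qquad r^{q/(2s)+1}=\tau/n^2.$$

Its solution is $r=n^{-\kappa(\gamma)}$. Note also that $h^q\Lambda(h)$ is nonincreasing in $h$.

*Nonparametric lower bound.* If $\kappa(\gamma)<1/2$, take $1/h=\lceil Cn^{\kappa(\gamma)/(2s)}\rceil$ with $C$ large. Then $\Lambda(h)\ge C_2n^2$. Lemma 5, with any positive $\epsilon<1/2-\kappa(\gamma)$, gives the bound $cn^{-\kappa(\gamma)}$.

*Upper bound.* By Lemma 2, we can fix $C_0$ so that the ball in Step 4 of Algorithm 1 contains the target with probability at least $1-\alpha/4$ for large $n$. On that event the projection cannot increase the error, and the final error is at most

$$2C_0h_0^{2s}\asymp n^{-1/2}+n^{-2s/(q+2s)}.$$

This settles the cases $q\le2s$ and $\gamma=1$.

Otherwise, choose $h_*\in\mathcal H$ such that $h_*^{2s}$ is within a factor $4$ of a large constant multiple of $n^{-1/2}+n^{-\kappa(\gamma)}$. Lemma 3 applies for large $n$. The selected resolution is therefore at most $h_*$ with probability at least $1-\alpha/2$.

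Apply Lemma 2, and Lemma 1 with $v=h^{-4s}$, to every $h\le h_*$ in $\mathcal H$, using $x=Ah_*^{2s}$ with $A\ge1$. The probability that some admissible family among these has error above $Cx$ is at most

$$\beta(n_1)+C\sum_{h\in\mathcal H,\ h\le h_*}\frac{h^{2s}}{x}\le\beta(n_1)+\frac CA.$$

The coupling cost is paid once, since all matched families use the same two blocks. The bound is below $\alpha/4$ for large $A$ and $n$. Adding the three failure probabilities completes the proof. Corollary 1 is the special case $q=3$, $s=1$. ∎

### 5.8. Proof of Theorem 2

(a) The parametric lower bound above holds for all $s,t$, and Lemma 4 covers the case $\max(s,t)>q/2$. Suppose then that $(1-\gamma)(s+t)\ge q/2$, so that $\gamma<1$.

Use matched contrasts with $1/h=\lfloor(c_0n/\tau)^{1/q}\rfloor$, for which $h^{s+t}\le Cn^{-1/2}$. Let $K_l(Q)$ count the visits of block $l$ to the cube $Q$, and let $p_Q=\mathbb P(W_1\in Q)$. Take $T=\lceil C\tau\rceil$ with $\beta(T)\le\eta$. Split a block into residue classes modulo $T$ and couple each class to an independent sequence. The Cauchy–Schwarz inequality gives

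$$\mathbb E\sum_Q|K_l(Q)-n_1p_Q|\le\sqrt{h^{-q}n_1T}+2\eta n_1.$$

Also,

$$N_h=\sum_Q\min_lK_l(Q)\ge n_1-\sum_{l,Q}|K_l(Q)-n_1p_Q|.$$

Choosing $\eta$ and then $c_0$ small, we get $N_h\ge n_1/2$ with probability at least $1-\alpha/2$. Now apply Lemma 1 with $v=n_1/2$ and $x$ a large multiple of $n^{-1/2}$. The cost of passing to $\mathbb P^\otimes$ is at most $d\beta(n_1)\to0$.

(b) Take $1/h=\lfloor n^{(1/2-\epsilon)/(s+t)}\rfloor$. By (3),

$$\Lambda(h)\ge h^{-q-2(s+t)}\min\{\tau,h^{-2\min(s,t)}\}.$$

As $\epsilon\downarrow0$, the exponent of $n$ on the right tends to

$$1+\frac q{2(s+t)}+\min\Big\{\gamma,\frac{\min(s,t)}{s+t}\Big\}.$$

The two hypotheses of (b) say exactly that this exceeds $2$. Lemma 5 therefore applies for small $\epsilon>0$ and gives the claim. ∎

## 6. Discussion

### 6.1. Consequences for the Estimation Layer

Only the time scale of mixing affects the minimax rate. The lower bounds use geometrically mixing chains, while the upper bounds allow any envelope that tends to zero. In the setting of Theorem 1, substituting $n/\tau$ into the independent-data rate is polynomially too pessimistic for every $\gamma>0$.

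The lower-bound chains satisfy conditions (A1) and (A2′) of [3]. Those conditions and smoothness therefore cannot yield a bound such as (A10) with constants free of the mixing rate when $\max(s,t)<q/2$, whatever the estimator.

The buffer gap showed no coverage benefit in the experiments of [3]. Here it has a different use. Matching across a gap prevents the errors in one block from deciding which observations of that block are matched.

The shrinking of the root-$n$ region is caused by feedback. If the noise were centered and independent over time given the whole path $(W_i)$, local polynomial contrasts on a number of cubes proportional to $n$ would give the rate $n^{-1/2}+n^{-(s+t)/q}$ for every $\tau$, as in the series theory of [20].

### 6.2. Relation to Earlier Techniques

The filter in Lemma 4 is in the spirit of defensive forecasting [21] and online decorrelation [22]. Designs that follow a running estimate and mislead least squares go back at least to [23], and rule (10) resembles posterior matching [24]. Poissonized moment matching is a standard lower-bound device; see [25]. The steps specific to the mixing-time problem are the dichotomy of Lemma 3 and the use of matched region weights to conceal repeated episodes. Both lead to the same quantity $\Lambda(h)$.

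### 6.3. Limitations and Future Work

The least favourable designs are irregular and do not satisfy the density condition (A6*) of [3]. Rates under that additional restriction may be faster. For $s\ne t$ or $s>1$, we determine the root-$n$ region but not the exact rate outside it, and part of the line $\max(s,t)=q/2$ remains open. Algorithm 1 requires $s$ and a constant depending on $M$. Estimation of the projection is not treated.

## 7. Conclusions

With martingale-difference errors, the mixing time changes the minimax rate for the linear coefficient and the error variance of the SFPLM. For equal Hölder indices up to one, the rate is given by (2), including a range over which additional dependence costs nothing. A single estimator attains this rate at every mixing time. For general smoothness, Theorem 2 identifies how much dependence root-$n$ estimation can tolerate.

## References

1. Aneiros-Pérez, G.; Vieu, P. Semi-functional partial linear regression. *Stat. Probab. Lett.* **2006**, *76*, 1102–1110.
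2. Aneiros-Pérez, G.; Vieu, P. Nonparametric time series prediction: A semi-functional partial linear modeling. *J. Multivar. Anal.* **2008**, *99*, 834–857.
3. Allohibi, J. Conformal prediction intervals for semi-functional partial linear regression under β-mixing dependence. *Mathematics* **2026**, *14*, 3201.
4. Oliveira, R.I.; Orenstein, P.; Ramos, T.; Romano, J.V. Split conformal prediction and non-exchangeable data. *J. Mach. Learn. Res.* **2024**, *25*, 1–38.
5. Barber, R.F.; Pananjady, A. Predictive inference for time series: Why is split conformal effective despite temporal dependence? *arXiv* **2025**, arXiv:2510.02471.
6. Nagaraj, D.; Wu, X.; Bresler, G.; Jain, P.; Netrapalli, P. Least squares regression with Markovian data: Fundamental limits and algorithms. In Proceedings of NeurIPS, 2020.
7. Simchowitz, M.; Mania, H.; Tu, S.; Jordan, M.I.; Recht, B. Learning without mixing: Towards a sharp analysis of linear system identification. In Proceedings of COLT, 2018.
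8. Ziemann, I.; Tu, S. Learning with little mixing. In Proceedings of NeurIPS, 2022.
9. Robins, J.; Li, L.; Tchetgen, E.; van der Vaart, A. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collect.* **2008**, *2*, 335–421.
10. Robins, J.; Tchetgen Tchetgen, E.; Li, L.; van der Vaart, A. Semiparametric minimax rates. *Electron. J. Stat.* **2009**, *3*, 1305–1321.
11. Shen, Y.; Gao, C.; Witten, D.; Han, F. Optimal estimation of variance in nonparametric regression with random design. *Ann. Stat.* **2020**, *48*, 3589–3618.
12. Aronow, P.M.; Lopatto, P. Nearly-minimax variance estimation under rough random design. *arXiv* **2026**, arXiv:2607.13170.
13. Dobriban, E.; Mukherjee, R.; Robins, J.M.; Wang, Z. Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. *arXiv* **2026**, arXiv:2609.08783.
14. Hu, H.; Simchi-Levi, D. Sharp structure-agnostic minimax risk for partial linear models. *arXiv* **2026**, arXiv:2609.07997.
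15. Mikusheva, A.; Sølvsten, M. Linear regression with weak exogeneity. *arXiv* **2023**, arXiv:2308.08958.
16. Lin, L.; Ying, M.; Ghosh, S.; Khamaru, K.; Zhang, C.-H. Statistical limits of adaptive linear models: Low-dimensional estimation and inference. *arXiv* **2023**, arXiv:2310.00532.
17. Lin, L.; Khamaru, K.; Wainwright, M.J. Semi-parametric inference based on adaptively collected data. *arXiv* **2023**, arXiv:2303.02534.
18. Yu, B. Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.* **1994**, *22*, 94–116.
19. Rio, E. *Asymptotic Theory of Weakly Dependent Random Processes*; Springer: Berlin, Germany, 2017.
20. Donald, S.G.; Newey, W.K. Series estimation of semilinear models. *J. Multivar. Anal.* **1994**, *50*, 30–40.
21. Vovk, V. Non-asymptotic calibration and resolution. *Theor. Comput. Sci.* **2007**, *387*, 77–89.
22. Deshpande, Y.; Mackey, L.; Syrgkanis, V.; Taddy, M. Accurate inference for adaptive linear models. In Proceedings of ICML, 2018.
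23. Lai, T.L.; Wei, C.Z. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Stat.* **1982**, *10*, 154–166.
24. Shayevitz, O.; Feder, M. Optimal feedback communication via posterior matching. *IEEE Trans. Inf. Theory* **2011**, *57*, 1186–1222.
25. Wu, Y.; Yang, P. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Stat.* **2019**, *47*, 857–883.
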